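# The price of optimal cross-learning when contexts and losses are coupled

Claude

*Autonomous unpublished manuscript*

## Abstract

Schneider and Zimmert proved that contextual bandits with cross-learning admit $\widetilde O(\sqrt{KT})$ regret when the contexts are i.i.d. and independent of the losses. We determine how much protection against a failure of this assumption can be added to their guarantee. With $C$ contexts, every algorithm with regret $R$ in their model has regret $\Omega(\min\{T,CKT/R\})$ against an adaptive adversary, and this trade-off is tight up to logarithms. In the hard instances the contexts are i.i.d. and so are the losses. The adversary chooses only how they are coupled.

Both of their applications pay such a price. In first-price auctions, keeping the rate $T^{2/3}$ forces adaptive regret $\widetilde\Theta(T^{7/9})$ against monotone bidding, although we show that the minimax rate is $\widetilde\Theta(T^{3/4})$. In sleeping bandits, keeping $\sqrt{KT}$ forces $K^{3/2-o(1)}\sqrt T$ in place of $K\sqrt T$. The proofs plant a good policy without changing the law of what the learner sees.

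## 1 Introduction

In each of $T$ rounds, a contextual bandit learner is shown one of $C$ contexts, picks one of $K$ arms, and pays that arm's loss. Running EXP3 separately in each context gives regret $\widetilde O(\sqrt{CKT})$ against the best map from contexts to arms (Auer et al., 2002). This holds however the contexts and losses are generated.

Often the learner can also compute what its arm would have lost in the other contexts. Balseiro et al. (2019) called this *cross-learning*. If the losses are fixed in advance and the contexts are i.i.d., it lowers the regret to $\widetilde O(\sqrt{KT})$. Balseiro et al. proved this for a known context distribution, and Schneider and Zimmert (2023) for an unknown one. If contexts and losses are both adversarial, $\widetilde\Omega(\sqrt{CKT})$ is unavoidable (Balseiro et al., 2019).

The rate of Schneider and Zimmert is optimal up to logarithms, so the room for improvement lies in its assumption. Balseiro et al. themselves report that independence can fail in auction data, where values are correlated with competing bids. One would like an algorithm that keeps $\sqrt{KT}$ when the assumption holds and falls back to $\sqrt{CKT}$ when it does not. The known lower bounds leave this possibility open.

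We show that no such algorithm exists against adaptive adversaries, and we find the best possible compromise (Corollary 1). Keeping $\sqrt{KT}$ raises the fallback rate to $C\sqrt{KT}$. For example, take two arms and $\widetilde\Theta(\sqrt T)$ contexts. Every algorithm with the Schneider–Zimmert guarantee can then be forced to have linear regret, while EXP3 per context has regret $\widetilde O(T^{3/4})$.

**Techniques.** Our adversary attaches hidden signs to some context–arm pairs, and biases each pair by its sign minus the learner's posterior mean of that sign. Averaged over the signs, the learner's observations have exactly the law they have in a harmless stochastic instance. Its guarantee on that instance limits how much it explores, so most signs stay hidden and a policy that knows them profits. The matching algorithm audits a cross-learning algorithm, and abandons it only after the audit has earned enough to pay for the switch.

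### 1.1 Applications

The construction needs little from the policy class, so it carries over to structured problems.

**Learning to bid in first-price auctions.** With win/lose feedback and i.i.d. values, Schneider and Zimmert improved the regret from $\widetilde O(T^{3/4})$ to $\widetilde O(T^{2/3})$. If competing bids may depend on the value, regret against all bidding functions is linear (Kumar et al., 2024). We therefore compete with monotone functions on a fine grid of values, a class that contains an optimal policy under independence.

For this benchmark EXP4 gives $\widetilde O(T^{3/4})$, and the best lower bound we know of is $\Omega(T^{2/3})$ (Kleinberg and Leighton, 2003; Balseiro et al., 2019). Section 4.1 closes the gap at $T^{3/4}$, even for 1-Lipschitz bidding functions. It also shows that keeping $T^{2/3}$ under independence raises the exponent against monotone functions to $7/9$.

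**Sleeping bandits.** With adversarial availability, the optimal regret against the best ranking of the arms is $\widetilde\Theta(K\sqrt T)$ (Kleinberg et al., 2010). With i.i.d. availability, Schneider and Zimmert obtained $\widetilde O(\sqrt{KT})$, improving on Neu and Valko (2014) and Saha et al. (2020). Section 4.2 shows that no algorithm has both rates. It also shows that i.i.d. availability alone gains almost nothing: if the adversary sees the available set before choosing the losses, the regret is $K^{1-o(1)}\sqrt T$.

**Other applications.** The auction results apply unchanged to dynamic pricing with variable costs. A value $v$ corresponds to the cost $1-v$, and a bid $b$ to the price $1-b$.

| Problem and benchmark | Best rate under independence | Best adaptive rate | Best adaptive rate if the first rate is kept |
|---|---|---|---|
| Cross-learning, all maps | $\sqrt{KT}$ | $\sqrt{CKT}$ | $C\sqrt{KT}$ (new) |
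| Auctions, monotone bids | $T^{2/3}$ | $T^{3/4}$ (new lower bound) | $T^{7/9}$ (new) |
| Sleeping bandits, rankings | $\sqrt{KT}$ | $K\sqrt T$ | $K^{3/2-o(1)}\sqrt T$ (new) |

*Table 1: Rates for large $T$, without logarithmic factors.*

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathrm{Ber}_\mu(y)$ for the probability of $y\in\{0,1\}$ under the Bernoulli law with mean $\mu$. Tildes hide factors polylogarithmic in $K$ and $T$.

There are $K\ge2$ arms, numbered from $0$, and a set $\mathcal C$ of $C$ contexts. Context $c$ has a nonempty set $\mathcal A_c$ of available arms. In round $t$ the environment produces a context $c_t$ and loss functions $\ell_{t,k}:\mathcal C\to[0,1]$. The learner sees $c_t$, plays $A_t\in\mathcal A_{c_t}$, and observes the whole function $\ell_{t,A_t}$. A policy maps each $c$ into $\mathcal A_c$. The regret against a class $\Pi$ is
$$\mathrm{Reg}=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\ell_{t,A_t}(c_t)-\ell_{t,\pi(c_t)}(c_t)\big).$$

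**Environments.** We use four classes.

- *Stochastic:* the contexts and the losses are two independent i.i.d. sequences.
- *Independent:* the losses are fixed in advance and the contexts are i.i.d. from an unknown law. This is the model of Schneider and Zimmert.
- *Adaptive:* the law of $(c_t,\ell_t)$ may depend on all earlier rounds.
- *Coupled:* the environment is adaptive, but the conditional marginals of $c_t$ and of $\ell_t$ given the past are two fixed laws.

The worst-case regrets of an algorithm over these classes satisfy
$$\mathrm{Reg}_{\rm sto}\le \mathrm{Reg}_{\rm ind},\qquad \mathrm{Reg}_{\rm sto}\le \mathrm{Reg}_{\rm cpl}\le \mathrm{Reg}_{\rm adv}.$$
We prove lower bounds for the pair $(\mathrm{Reg}_{\rm sto},\mathrm{Reg}_{\rm cpl})$ and upper bounds for the pair $(\mathrm{Reg}_{\rm ind},\mathrm{Reg}_{\rm adv})$.

A coupled environment can be run by drawing all losses in advance and then sampling $c_t$ given $\ell_t$ and the past. It can equally be run by drawing all contexts in advance. Our lower bounds therefore hold for oblivious losses with adaptive contexts. They also hold for i.i.d. contexts with an adaptive adversary who sees $c_t$ before choosing $\ell_t$.

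### 2.1 Challenges to extending existing lower bounds

Lattimore (2015) showed that unusually small regret against one arm forces large regret against another. His argument plants a fixed bias on a rarely played arm. A fixed bias does not produce our factor $C$: if it affects most contexts, the learner can find it by exploring a few of them.

The closest earlier work is Marinov and Zimmert (2021), who prove a trade-off of the same shape between static and switching regret. Their context is a counter that advances once the learner has explored enough, and their proof applies the smaller regret bound inside this adaptive environment. Our learner promises nothing in such an environment, and can see that a counter is not i.i.d. We need an adversary that reacts to exploration without being noticed.

The applications add a second difficulty. Rankings and monotone functions cannot choose their arms freely in each context.

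### 2.2 Our techniques

**Cancelling what the learner has learned.** Let $\xi=\pm1$ be a hidden sign with posterior mean $z$. A bit with mean $\mu+\theta(\xi-z)$ looks to the learner like a bit with mean $\mu$. This is a Bernoulli version of the insider's strategy in Kyle (1985).

**Lemma 1.** *Let $0<\theta\le1/8$, $\mu\in[1/4,3/4]$, $z\in[-1,1]$ and $s=\pm1$. For $y\in\{0,1\}$ put*
$$z'=z+s\theta(1-z^2)\frac{y-\mu}{\mu(1-\mu)}.\tag{1}$$
*Then $z'\in[-1,1]$, and for $\xi=\pm1$,*
$$(1+\xi z)\,\frac{\mathrm{Ber}_{\mu+s\theta(\xi-z)}(y)}{\mathrm{Ber}_\mu(y)}=1+\xi z'.$$
*If $y\sim\mathrm{Ber}_\mu$, then $\mathbb E[z'^2]\le z^2+\frac{16}{3}\theta^2$.*

Learning one sign thus takes order $1/\theta^2$ observations. The extra sign $s$ lets us apply opposite biases in two contexts, which preserves the marginal law of the losses.

**Many disjoint places to hide.** We look for $q$ disjoint sets of $r$ context–arm pairs, each shattered by $\Pi$, and hide $r$ signs in the set that the learner explores least. Hiding the good expert in one of many groups is a familiar device (Chen et al., 2024). For monotone functions our sets are parallel diagonals. For rankings they are the induced matchings of Ruzsa and Szemerédi (1978), which Goel et al. (2012) used to hide a matching from streaming algorithms.

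## 3 Main result and analysis

### 3.1 The adversary

Fix positive integers $n,q,r$ and $\theta\in(0,1/8]$, and put
$$\Delta=\frac{\theta r}{64n}.$$

**Definition 1.** A *template* has $2n$ contexts, not necessarily distinct, labelled $(j,s)$ with $j\in[n]$ and $s=\pm1$. Losses are determined by an *outcome* $y$ with one bit per arm. Playing $k$ reveals only $y_k$. At label $c$ it costs $1-w_k(c)y_k$, where $w_k(c)\in[1/2,1]$ is known. Each label has a law $P_c$ on the outcomes allowed by the problem, with means $\mu_k(c)$. We require three properties.

1. *Gaps.* Arm $0$ is always available. Every other available arm has $\mu_k(c)\in[1/4,3/4]$ and
$$\Delta\le w_0(c)\mu_0(c)-w_k(c)\mu_k(c)\le3\Delta.$$
2. *Tilts.* Each $k\ne0$ has a signed measure $Q_k$ such that $P_c+xQ_k$ is a law on allowed outcomes for all $c$ and all $|x|\le2\theta$. Under this law $y_k$ has mean $\mu_k(c)+x$, and the other means are unchanged.
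3. *Shattering.* There are $q$ pairwise disjoint sets of the form $M=\{(j,k_j):j\in J\}$, with $J\subseteq[n]$, $|J|=r$ and $k_j\ne0$. For each such set and each $\xi\in\{\pm1\}^J$, some $\pi_\xi\in\Pi$ satisfies
$$\pi_\xi(j,+)=k_j\iff\xi_j=1,\qquad \pi_\xi(j,-)\ne k_j\qquad\text{for all }j\in J.$$

In each round, the *reference environment* $\mathcal E_0$ draws a uniform label $c_t$ and an outcome $Y_t\sim P_{c_t}$. It is coupled, and it is stochastic when $P_c$ does not depend on $c$.

Given $M$ and $\xi$, the environment $\mathcal E_\xi$ keeps numbers $z_{t,j}$ for $j\in J$, all initially $0$. It draws a uniform label $c_t=(j,s)$ and then
$$Y_t\sim\begin{cases}P_{c_t}+s\theta(\xi_j-z_{t,j})Q_{k_j}&\text{if }j\in J,\\ P_{c_t}&\text{otherwise.}\end{cases}\tag{2}$$
We call the round a *probe* if $j\in J$ and $A_t=k_j$. After a probe, $z_{t,j}$ is updated by (1) with $y=Y_{t,k_j}$ and $\mu=\mu_{k_j}(c_t)$. No other update takes place.

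By Lemma 1, $|z_{t,j}|\le1$, so (2) is well defined. The tilts at $(j,+)$ and $(j,-)$ cancel. Hence $\mathcal E_\xi$ is coupled and has the same marginals as $\mathcal E_0$.

**Theorem 1.** *Fix a template and an algorithm whose regret in $\mathcal E_0$ against always playing arm $0$ is at most $R>0$. If $\theta\le 2^{-10}qr^2/(nR)$, then for some $M$ and $\xi$ its regret in $\mathcal E_\xi$ is at least $\Delta T$.*

The algorithm is allowed to know the template, and in particular both marginals.

### 3.2 The algorithm

Say that a finite class $\Pi_0$ *$\varepsilon$-approximates* $\Pi$ if each $\pi\in\Pi$ has a counterpart in $\Pi_0$ that loses at most $\varepsilon$ more in every possible round. Let $d$ be the largest number of distinct arms that $\Pi_0$ recommends in one context. Put
$$\Lambda=1+\log|\Pi_0|,\qquad F=\tfrac52\sqrt{dT\Lambda}+\varepsilon T.$$

Given a target $R$, we combine two learners. The *base learner* is the cross-learning algorithm of Lemma 4. The *auditor* is EXP4-IX (Lemma 3) with rate $R/(dT)$. Its experts are the base learner's recommendation, with prior weight $1/2$, and the policies in $\Pi_0$, with weight $1/(2|\Pi_0|)$ each. As in Bubeck and Slivkins (2012), a failed test triggers a permanent switch to a safe algorithm.

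**Algorithm 1.** Set $S_0=0$. While $t\le T$ and $S_{t-1}<F$:

1. Draw a uniform sign $\sigma_t$, then observe $c_t$.
2. Draw the base learner's recommendation $u_t$ for $c_t$.
3. If $\sigma_t=+1$, play $u_t$ and update only the base learner. Otherwise play the auditor's choice $a_t$ and update only the auditor.
4. Set $S_t=S_{t-1}+\sigma_t\ell_{t,A_t}(c_t)$.

In any remaining rounds, run a fresh EXP4-IX on $\Pi_0$ with a uniform prior and rate $\sqrt{\Lambda/(dT)}$.

**Theorem 2.** *For every $R\ge\sqrt{KT\log K}$, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\rm ind}=O(R),\qquad \mathrm{Reg}_{\rm adv}=O\Big(R+\frac{dT\Lambda}{R}+\varepsilon T\Big).$$

Together, the two theorems give the trade-off for general cross-learning.

**Corollary 1.** *Let $C\ge2$, let all arms be available, and let $\Pi$ contain all policies. For every $R>0$,*
$$\mathrm{Reg}_{\rm sto}\le R\quad\Longrightarrow\quad \mathrm{Reg}_{\rm cpl}\ge2^{-19}\min\{T,\ CKT/R\}.$$
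*For $R\ge\sqrt{KT\log K}$, some algorithm has $\mathrm{Reg}_{\rm ind}=O(R)$ and $\mathrm{Reg}_{\rm adv}=O(R+CKT\log K/R)$.*

*Proof.* Take $n=r=\lfloor C/2\rfloor$, $q=K-1$ and $\theta=\min\{1/8,\ 2^{-10}qn/R\}$. Let $w\equiv1$. Let every $P_c$ be the product law $P$ with $\mu_0=1/2+\Delta$ and $\mu_k=1/2$ for $k\neq0$, and let $Q_k(y)=(4y_k-2)P(y)$. The sets $\{(j,k):j\in[n]\}$ for $k\ne0$ are disjoint and shattered. Theorem 1 gives regret at least $\theta T/64$, and $qn\ge CK/6$. The upper bound is Theorem 2 with $\Pi_0=\Pi$. ∎

**Computational efficiency.** When $\Pi_0$ contains all policies, the auditor's weights on $\Pi_0$ factor over contexts. A round then takes time polynomial in $C$ and $K$. We make no efficiency claim for rankings, where the adversarial problem is believed to be hard (Kanade and Steinke, 2014).

### 3.3 Analysis overview

The proof of Theorem 1 has three steps.

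- In $\mathcal E_0$ every probe costs at least $\Delta$. Some set $M$ therefore receives at most $R/(q\Delta)$ probes in expectation, too few to learn most of its signs.
- The likelihood ratio between $\mathcal E_\xi$ and $\mathcal E_0$ is $\prod_j(1+\xi_jz_{t,j})$, whose average over $\xi$ is $1$. On average, the learner earns exactly what it earns in $\mathcal E_0$.
- The policy $\pi_\xi$ gives up at most $3\Delta$ per round through the gaps, and gains at least $4\Delta$ through the tilts.

For Theorem 2, $S_t$ measures how far the auditor is ahead of the base learner. Before the switch this lead is below $F$, so the base learner cannot have done much harm. At the switch it is at least $F$, which covers the regret of all later rounds. Appendices C and D give the full proofs.

## 4 Applications

### 4.1 Bidding in first-price auctions with value-dependent competition

In round $t$ the bidder sees a value $v_t\in V=\{1/T,2/T,\dots,1\}$ and bids some $b\in[0,1]$. It wins if $b\ge m_t$, the highest competing bid, and then gains $v_t-b$. It learns only whether it won.

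Let $\Pi$ be the nondecreasing maps $V\to[0,1]$. We use a grid because monotone policies cannot be learned on a continuum of adversarial values (Han et al., 2020). In an independent environment the average utility is $(v-b)G(b)$ for a distribution function $G$. This has increasing differences in $(v,b)$, so $\Pi$ contains an optimal map.

**Corollary 2.** *Let $T$ be sufficiently large. For $1\le R\le T$,*
$$\mathrm{Reg}_{\rm sto}\le R\quad\Longrightarrow\quad\mathrm{Reg}_{\rm cpl}\ge2^{-17}\,T/R^{1/3}.$$
*For $T^{2/3}\le R\le T^{3/4}$, some algorithm has $\mathrm{Reg}_{\rm ind}=\widetilde O(R)$ and $\mathrm{Reg}_{\rm adv}=\widetilde O(T/R^{1/3})$.*

*Proof.* For the lower bound, take $n=q=r=\lceil R^{1/3}\rceil$ and $\theta=2^{-10}/n$. Then $\Delta=2^{-16}/n$, and the condition on $\theta$ in Theorem 1 holds. Put $b_k=k/(64n)$ for $0\le k\le2n$, and $b_{2n+1}=1$. The competing bid will always be one of these points.

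We may assume that the bidder uses only $b_0,\dots,b_{2n}$. Rounding a bid below $1$ down to these points keeps its outcome and does not raise its price. A bid of $1$ always wins and earns at most $0$, so we can bid $0$ instead and report a win to the algorithm. Neither change lowers the utility, and the adversary can compute the changed bid from the original one.

The arms are these $2n+1$ bids, with $y_k=\mathbb I(m\le b_k)$ and $w_k(v)=v-b_k$. Label the $2n$ largest values, in increasing order,
$$(1,-),\dots,(n,-),(1,+),\dots,(n,+).$$
For large $T$ they satisfy $1-v\le2n/T\le\Delta$. Let the competing bid be independent of the value, with
$$\mu_0=\frac12+2\Delta,\qquad \mu_k=\frac1{2(1-b_k)}\quad(1\le k\le2n).$$
This is an equal-revenue law, as in Kleinberg and Leighton (2003). We check Definition 1.

- *Gaps.* For $k\ge1$ we have $\mu_k\in[1/2,3/4]$ and
$$v\mu_0-(v-b_k)\mu_k=2\Delta v+\frac{b_k(1-v)}{2(1-b_k)}\in[\Delta,3\Delta].$$
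- *Tilts.* Each atom has mass at least $1/(128n)-2\Delta\ge2\theta$. Take $Q_k=\delta_{b_k}-\delta_{b_{k+1}}$, which changes only $\mu_k$.
- *Shattering.* The sets $M_x=\{(j,x+j):j\in[n]\}$ for $x\in[n]$ are disjoint. At $(j,+)$, let $\pi_\xi$ bid $b_{x+j}$ if $\xi_j=1$ and $b_{x+j-1}$ otherwise. At all other values let it bid $0$. This map is nondecreasing.

Theorem 1 gives regret at least $2^{-16}T/n\ge2^{-17}T/R^{1/3}$.

For the upper bound, replace a monotone $\pi(v)$ by $\min\{\pi(v),v\}$ and round it up to a multiple of $\varepsilon$. This preserves monotonicity and loses at most $\varepsilon$ per round. Take as arms the multiples of $1/\lceil T^{1/3}\rceil$ and of $1/n$, with loss $(1-\text{utility})/2$. Then $K=O(T^{1/3})$, and restricting the benchmark to these arms costs at most $T^{2/3}$.

Let $\Pi_0$ be the monotone maps into multiples of $1/n$. We have $\varepsilon\le1/n$, $d\le n+1$ and $|\Pi_0|\le(T+1)^n$. Apply Theorem 2 with target $\max\{R,\sqrt{KT\log K}\}=\widetilde O(R)$. It gives $\mathrm{Reg}_{\rm ind}=\widetilde O(R)$ and
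$$\mathrm{Reg}_{\rm adv}=\widetilde O(R+n^2T/R+T/n)=\widetilde O(T/R^{1/3}).\qquad∎$$

That instance has closely spaced values and a steep comparator. The minimax bound needs neither.

**Corollary 3.** *Every bidding algorithm has $\mathrm{Reg}_{\rm cpl}=\Omega(T^{3/4})$, even against nondecreasing 1-Lipschitz maps.*

*Proof.* Put $R=\max\{1,\mathrm{Reg}_{\rm cpl}\}$, and assume $R\le T$. Keep the parameters, bids, tilts and sets $M_x$ above.

Choose a multiple $\delta$ of $1/T$ in $[1/(32n),1/(16n)]$. Give label $(j,+)$ the value $1-(n-j)\delta\ge15/16$. Give all labels $(j,-)$ one common value in $V\cap[3/4,7/8]$. The bids of $\pi_\xi$ are at most $1/32$, and they rise by at most $1/(32n)\le\delta$ from $(j,+)$ to $(j+1,+)$. So $\pi_\xi$ extends by interpolation to a nondecreasing 1-Lipschitz map.

Let $\mu_0(v)=1/2+2\Delta$, and let $\mu_k(v)=v/(2(v-b_k))\in[1/2,3/4]$ for $k\ge1$. All gaps equal $2\Delta v$, and the bound on the atoms is unchanged. The reference environment is coupled, so the regret there is at most $R$. Theorem 1 gives $R\ge2^{-17}T/R^{1/3}$. ∎

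### 4.2 Sleeping bandits with availability-dependent losses

Here the context is the set of available arms, and each arm has a single loss in each round. Let $\Pi$ be the rankings, each of which plays its highest-ranked available arm. In an independent environment, ranking the arms by total loss is optimal among all policies.

**Corollary 4.** *For $K\ge4$ and $R>0$,*
$$\mathrm{Reg}_{\rm sto}\le R\quad\Longrightarrow\quad \mathrm{Reg}_{\rm cpl}\ge e^{-O(\sqrt{\log K})}\min\{T,\ K^2T/R\}.$$
*In particular, every algorithm has $\mathrm{Reg}_{\rm cpl}\ge e^{-O(\sqrt{\log K})}\min\{T,K\sqrt T\}$. For $R\ge\sqrt{KT\log K}$, some algorithm has $\mathrm{Reg}_{\rm ind}=O(R)$ and $\mathrm{Reg}_{\rm adv}=O(R+K^2T\log K/R)$.*

*Proof.* Let $N=\lfloor(K-1)/3\rfloor$, and let $B\subseteq[N]$ be the progression-free set of Lemma 2. Take
$$n=2N,\qquad q=N,\qquad r=|B|,\qquad\theta=\min\{1/8,\ 2^{-11}|B|^2/R\}.$$
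Label $(j,+)$ has available set $\{0\}\cup(j+B)$, and label $(j,-)$ has available set $\{0\}$. Use the weights, product law and tilts of Corollary 1.

For $x\in[N]$ put
$$M_x=\{(x+b,\ x+2b):b\in B\}.$$
A pair $(j,k)\in M_x$ determines $x=2j-k$, so these sets are disjoint. For $b,b'\in B$, arm $x+2b'$ is available at $(x+b,+)$ exactly when $2b'-b\in B$. Since $B$ is progression-free, this happens exactly when $b'=b$.

Let $\pi_\xi$ rank first the arms $x+2b$ with $\xi_{x+b}=1$, then arm $0$, then the rest. By the previous paragraph, these rankings shatter $M_x$. Theorem 1 gives regret at least
$$\frac{\theta|B|T}{128N}\ \ge\ 2^{-18}\,\frac{|B|}{N}\min\{T,\ |B|^2T/R\},$$
and Lemma 2 yields the first claim. The second follows because $\mathrm{Reg}_{\rm sto}\le\mathrm{Reg}_{\rm cpl}$. The third is Theorem 2 with $\Pi_0=\Pi$ and $|\Pi|\le K!$. ∎

## 5 Conclusion

The guarantee of Schneider and Zimmert cannot be combined with the optimal adaptive guarantee, either in general or in their two applications. We determined the trade-off up to logarithms for cross-learning and auctions. For sleeping bandits a further factor $e^{O(\sqrt{\log K})}$ remains, inherited from Behrend's construction.

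Our lower bounds use the adversary's knowledge of past actions. We make no claim when contexts and losses are both fixed in advance, a distinction that is known to matter for switching regret (Qian and Wei, 2026).

## A Auxiliary lemmas

**Lemma 2** (Behrend, 1946). *There is an absolute constant $\kappa$ such that every $[N]$ has a subset $B$ with $|B|\ge Ne^{-\kappa\sqrt{\log N}}$ that contains no three distinct elements in arithmetic progression.*

Next we need EXP4-IX (Neu, 2015) with a positive prior $\alpha$ and rate $\eta>0$. In round $t$, expert $e$ recommends arm $e_t$. The algorithm follows $e$ with probability proportional to $\alpha(e)\exp(-\eta\sum_{i<t}\widehat\ell_{i,e_i})$. Let $a_t$ be the resulting arm and $p_t$ its law. The estimates are
$$\widehat\ell_{t,k}=\frac{\ell_{t,k}\,\mathbb I(a_t=k)}{p_{t,k}+\eta},$$
with losses evaluated at $c_t$. The following bound is a variant of Neu's analysis.

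**Lemma 3.** *Suppose at most $d'$ distinct arms are recommended in each round. For adaptive losses and recommendations, and every expert $e$,*
$$\mathbb E\max_{0\le t\le T}\sum_{i\le t}(\ell_{i,a_i}-\ell_{i,e_i})\le\frac{1+\log(1/\alpha(e))}{\eta}+\frac32\eta d'T.$$

*Proof.* The usual potential argument, with $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, gives
$$\sum_{i\le t}\big(\langle p_i,\widehat\ell_i\rangle-\widehat\ell_{i,e_i}\big)\le\frac{\log(1/\alpha(e))}\eta+\frac\eta2\sum_{i\le t}\langle p_i,\widehat\ell_i^{\,2}\rangle.$$
Here $\langle p_i,\widehat\ell_i\rangle=\ell_{i,a_i}-\eta\widehat\ell_{i,a_i}$ and $\langle p_i,\widehat\ell_i^{\,2}\rangle\le\widehat\ell_{i,a_i}$. The regret up to round $t$ is therefore at most
$$\frac{\log(1/\alpha(e))}\eta+\frac{3\eta}2\sum_{i\le T}\widehat\ell_{i,a_i}+X_t,\qquad X_t=\sum_{i\le t}(\widehat\ell_{i,e_i}-\ell_{i,e_i}).$$
Each $\widehat\ell_{i,a_i}$ has mean at most $d'$.

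To bound $X_t$, let $k=e_i$ and $x=\eta\ell_{i,k}\mathbb I(a_i=k)/p_{i,k}$. Then $\eta\widehat\ell_{i,k}\le x/(1+x)\le\log(1+x)$, and $x$ has conditional mean $\eta\ell_{i,k}$. So $\exp(\eta X_t)$ is a supermartingale. Ville's inequality gives $\Pr(\max_tX_t\ge\beta)\le\exp(-\eta\beta)$ for $\beta\ge0$, and hence $\mathbb E\max_tX_t\le1/\eta$. ∎

Algorithm 1 stops its base learner at a random time, which the theorem of Schneider and Zimmert does not cover as stated. We use the following learner instead. Put $\gamma=\sqrt{\log K/(KT)}$, $\lambda=e^{-\gamma}$ and $h_{0,k}\equiv0$. Play $A_t\sim p_t(c_t)$, where
$$p_{t,k}(c)\propto\mathbb I(k\in\mathcal A_c)\exp\Big(-\gamma\sum_{i<t}h_{i,k}(c)\Big),\qquad h_{t,k}=\begin{cases}\ell_{t,k}&\text{if }A_t=k,\\ \lambda h_{t-1,k}&\text{otherwise.}\end{cases}$$
Using waiting times in place of importance weights goes back to Neu and Bartók (2016) and Neu and Valko (2014). The decay plays the role of implicit exploration (Kocák et al., 2014).

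**Lemma 4.** *Suppose that $c_t$ has a fixed law $\nu$ conditionally on the past and on $\ell_t$. Then this learner has regret $O(\sqrt{KT\log K})$ against every policy.*

*Proof.* Put $p_0=p_1$ and $f_{t,k}=\mathbb E_{c\sim\nu}\,p_{t,k}(c)$, and discard arms that are never available under $\nu$. Both $p_{t,k}(c)$ and $f_{t,k}$ change by a factor in $[\lambda,1/\lambda]$ per round. Let $\mathbb E_t$ condition on the past and on $\ell_t$. Arm $k$ is played with conditional probability $f_{t,k}$, so
$$\ell_{t,k}(c)-\lambda h_{t-1,k}(c)=\frac{\mathbb E_t[h_{t,k}(c)]-\lambda h_{t-1,k}(c)}{f_{t,k}}.\tag{3}$$
Since $\lambda/f_{t,k}\le1/f_{t-1,k}$, summing (3) and telescoping gives
$$\mathbb E\sum_t\lambda h_{t-1,k}(c)\le\mathbb E\sum_t\ell_{t,k}(c).\tag{4}$$

Let $\Phi_t=\sum_k\mathbb E_{c\sim\nu}[p_{t,k}(c)h_{t,k}(c)]/f_{t,k}$, which lies in $[0,K]$. Multiply (3) by $p_{t,k}(c)$ and use $p_{t,k}/f_{t,k}\ge\lambda^2p_{t-1,k}/f_{t-1,k}$. This gives
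$$\mathbb E\sum_t\mathbb E_{c\sim\nu}\langle p_t(c),\ell_t(c)-\lambda h_{t-1}(c)\rangle\le\sum_t\mathbb E[\Phi_t-\lambda^3\Phi_{t-1}]\le K+3\gamma KT.\tag{5}$$

Finally, let $W_t$ be the normalizer of $p_t(c)$. Jensen's inequality gives $\log(W_{t-1}/W_t)\ge\gamma\langle p_t(c),h_{t-1}(c)\rangle$. Summing over $t$, for $k\in\mathcal A_c$,
$$\sum_t\langle p_t(c),h_{t-1}(c)\rangle\le\frac{\log K}\gamma+\sum_th_{t-1,k}(c).\tag{6}$$
Chain (5), (6) and (4) with $k=\pi(c)$. The regret is at most $K+4\sqrt{KT\log K}$. It is also at most $T$, which handles $K>T$. ∎

Lemmas 3 and 4 also apply to a run that ends at a stopping time, because we can pad it with rounds of zero loss.

## B Proof of Lemma 1

Put $g=s\theta(y-\mu)/(\mu(1-\mu))$, so that $z'=z+(1-z^2)g$ and $|g|\le4\theta\le1/2$. Checking $y=0$ and $y=1$ shows that the ratio of Bernoulli probabilities is $1+(\xi-z)g$, which is nonnegative.

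Since $\xi^2=1$, we have $(1+\xi z)(\xi-z)=\xi(1-z^2)$. This proves the identity. Its left side is nonnegative for both signs $\xi$, so $|z'|\le1$.

Under $\mathrm{Ber}_\mu$, we have $\mathbb Eg=0$ and $\mathbb Eg^2=\theta^2/(\mu(1-\mu))\le16\theta^2/3$. This gives the last claim. ∎

## C Detailed proof of Theorem 1

We work with the rewards $w_k(c)y_k$. Let $\rho$ be the average of $w_0(c)\mu_0(c)$ over the $2n$ labels. Let $H_t$ consist of the learner's random seed together with the labels, actions and observed bits before round $t$. Write $\mathbb P_0,\mathbb E_0$ for $\mathcal E_0$, and $\mathbb P_\xi,\mathbb E_\xi$ for $\mathcal E_\xi$.

### C.1 Choosing where to hide

By the gap condition, in $\mathcal E_0$ the learner plays arms other than $0$ at most $R/\Delta$ times in expectation. The $q$ shattered sets are disjoint, so each round is a probe for at most one of them. Fix a set $M$ with at most $R/(q\Delta)$ probes in expectation.

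The numbers $z_{t,j}$ are functions of $H_t$, so they are also defined in $\mathcal E_0$. There the bit observed at a probe has conditional law $\mathrm{Ber}_{\mu_{k_j}(c_t)}$. By Lemma 1 and the condition on $\theta$, for every $t$,
$$\mathbb E_0\sum_{j\in J}z_{t,j}^2\le\frac{16\theta^2}3\cdot\frac R{q\Delta}=\frac{2^{10}\theta nR}{3qr}\le\frac r3.\tag{7}$$

### C.2 The law of the transcript

We claim that
$$\frac{d\mathbb P_\xi}{d\mathbb P_0}(H_t)=\prod_{j\in J}(1+\xi_jz_{t,j}).\tag{8}$$
Both sides equal $1$ at $t=1$. Given $H_t$, the next label and action have the same law in both environments.

If the round is not a probe, the observed bit also has the same law, because a tilt changes only one mean. Neither side of (8) then changes. If the round is a probe of $j$, the left side is multiplied by the ratio in Lemma 1. This turns the factor $1+\xi_jz_{t,j}$ into $1+\xi_jz_{t+1,j}$, and (8) follows by induction.

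### C.3 Combining the pieces

The average of (8) over uniform $\xi$ is $1$, and the learner's total reward is a function of $H_{T+1}$. Averaged over $\xi$, its expected reward therefore equals its expected reward in $\mathcal E_0$. By the gap condition, this is at most $\rho T$.

Now consider $\pi_\xi$ in $\mathcal E_\xi$. By shattering, it plays a tilted arm exactly at the labels $(j,+)$ with $j\in J$ and $\xi_j=1$. There the tilt is $\theta(1-z_{t,j})\ge0$ and the weight is at least $1/2$. Its expected reward in round $t$, given the past, is thus at least
$$\rho-3\Delta+\frac{\theta}{4n}\sum_{j\in J}\mathbb I(\xi_j=1)(1-z_{t,j}).$$
By (8),
$$2^{-r}\sum_\xi\mathbb E_\xi\big[\mathbb I(\xi_j=1)(1-z_{t,j})\big]=\mathbb E_0\Big[\frac{1+z_{t,j}}2(1-z_{t,j})\Big]=\frac{1-\mathbb E_0z_{t,j}^2}{2}.$$
Using (7), the comparator's reward per round, averaged over $\xi$, is at least
$$\rho-3\Delta+\frac\theta{8n}\cdot\frac{2r}3\ \ge\ \rho-3\Delta+4\Delta.$$
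The regret against $\pi_\xi$ in $\mathcal E_\xi$ therefore averages at least $\Delta T$. Some fixed $\xi$ attains this bound. ∎

## D Detailed proof of Theorem 2

Let $\tau\le T$ be the last round of the loop, and fix $\pi\in\Pi$. For a sequence of arms $x=(x_t)$ write
$$L^\pm(x)=\sum_{t\le\tau:\ \sigma_t=\pm1}\ell_{t,x_t}(c_t).$$
Then $S_\tau=L^+(u)-L^-(a)$.

The sign $\sigma_t$ is independent of the past and of $(c_t,\ell_t,u_t)$. For $x_t=u_t$ or $x_t=\pi(c_t)$, the difference $L^+(x)-L^-(x)$ is therefore a stopped martingale with increments bounded by $1$. It has mean zero and expected absolute value at most $\sqrt T$. In particular, the expected regret up to round $\tau$ equals each of
$$2\,\mathbb E[L^+(u)-L^+(\pi)]-\mathbb ES_\tau\qquad\text{and}\qquad2\,\mathbb E[L^-(a)-L^-(\pi)]+\mathbb ES_\tau.\tag{9}$$
By Lemma 3 and the definition of $F$, the later rounds add at most $F\cdot\Pr(S_\tau\ge F)$.

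**Adaptive environments.** Apply Lemma 3 to the auditor, with $d'=d+1\le2d$ and the counterpart of $\pi$ in $\Pi_0$. It gives
$$\mathbb E[L^-(a)-L^-(\pi)]\le\frac{2dT\Lambda}R+3R+\varepsilon T.$$
Also $S_\tau\le F+1$ and $F=O(R+dT\Lambda/R+\varepsilon T)$. The second expression in (9) now gives the bound on $\mathrm{Reg}_{\rm adv}$.

**Independent environments.** Whether the base learner is updated in round $t$ is decided before $c_t$ is drawn. Lemma 4 therefore applies to its rounds, and $\mathbb E[L^+(u)-L^+(\pi)]=O(R)$. By the first expression in (9), the total regret is at most
$$O(R)+\mathbb E\big[F\,\mathbb I(S_\tau\ge F)-S_\tau\big]\le O(R)+\mathbb E\max\{-S_\tau,0\}.$$
Write $-S_\tau=[L^-(a)-L^-(u)]+[L^-(u)-L^+(u)]$. By Lemma 3 for the expert $u$, the positive part of the first bracket has mean at most $2dT/R+3R=O(R)$. The second bracket has expected absolute value at most $\sqrt T$. Hence $\mathrm{Reg}_{\rm ind}=O(R)$. ∎
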